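\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\qed{~~\hbox{\vrule width 3.5pt depth 5 pt height 2.5 pt}}
\def\Prob{{\mathbb P}}
\def\Ex{{\mathbb E}}

\title{Gaussian elimination with partial pivoting has polynomial smoothed
growth (if the columns are shuffled)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth factor $\rho$ of Gaussian elimination with partial pivoting can
reach $2^{n-1}$. If an arbitrary $n\times n$ matrix of norm at most $1$ is
perturbed by Gaussian noise of standard deviation $\delta\le 1$, the best
high-probability bound in the literature is
$n^{O(1)}\delta^{-O(\log\log n)}$. We prove that when the columns are
eliminated in uniformly random order, every moment of $\rho$ is bounded by a
polynomial in $n/\delta$. The underlying tail bound holds for any noise with
independent entries of bounded density, for symmetric noise of the same kind,
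and for any pivoting rule with bounded multipliers that does not foresee the
column order. It also gives polynomial growth in floating point arithmetic
with logarithmically many bits. If relabeling leaves the distribution of the
perturbed matrix unchanged, as it does for symmetric Gaussian matrices, no
shuffling is needed. We do not optimize the degree of the polynomial, and we
make no claim for a general matrix in a prescribed column order.
\end{abstract}

\begin{keywords}
Gaussian elimination, growth factor, smoothed analysis, stability
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SMOOTHED GROWTH IN GAUSSIAN ELIMINATION}
{SMOOTHED GROWTH IN GAUSSIAN ELIMINATION}

\section{Introduction}

Wilkinson showed that Gaussian elimination with partial pivoting (GE) is
stable unless its growth factor $\rho$ is large~\cite{wil}. Growth as large as
$2^{n-1}$ is possible, yet users almost never meet it. For matrices with
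independent standard normal entries, this discrepancy is now understood.
After the experiments of Trefethen and Schreiber~\cite{ts}, Huang and
Tikhomirov proved that $\rho$ is polynomially bounded with high
probability~\cite{ht}. Trefethen obtained the conjectured bound
$n^{1/2+o(1)}$ for the last pivot~\cite{tre}, and Urschel has obtained it for
$\rho$ itself~\cite{urs}.

The matrices of applications, however, are not Gaussian. As is pointed out in
the discussion of~\cite{tre}, an average-case theorem cannot exclude that
practice favors a region of matrix space where instability is common. One
would like to know that instability is rare in a small neighborhood of
{\em every\/} matrix. This is the question of smoothed
analysis~\cite{sst,st}: if $\|A_0\|\le1$ and $G$ is Gaussian, is the growth
factor of $A_0+\delta G$ bounded by a polynomial in $n/\delta$? Sankar proved
the high-probability bound $(n/\delta)^{O(\log n)}$ in 2004~\cite{san}, and
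Urschel improved it to $n^{O(1)}\delta^{-O(\log\log n)}$
\cite[Theorem~1.6]{urs}. Neither is polynomial when $\delta$ is an inverse
power of~$n$.

We prove a polynomial bound under one further hypothesis, that the unknowns
are numbered at random. For every $p\ge1$ there is a constant $C$ such that
\[
\Ex\,\rho^p\le (n/\delta)^C
\]
for GE applied to $A_0+\delta G$ with its columns in uniformly random order,
whenever $\|A_0\|\le 1$ and $0<\delta\le1$. The shuffle is done once, takes no
floating point operations, and does not change the system being solved. The
bound is false without pivoting, where even the mean of $\rho$ is infinite.
Its proof gives a tail that decays faster than any fixed power; an
exponential tail is impossible, even for $A_0=0$, by a theorem of Spielman and
Yu~\cite{sy}. The tail bound needs only bounded densities for the noise, and
the noise may be symmetric. Consequently we also get polynomial growth for
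ordinary, unshuffled GE on symmetric Gaussian matrices, for which we know of
no earlier bound of this kind.

Our starting point is the ``diabolical pivoting'' of~\cite{tre}. There one
concedes the choice of rows to an adversary, randomizes the columns not yet
used, and pays for the adversary by a union bound, which is affordable because
$r$ small singular values amount to $r^2$ coincidences. Like \cite{ht}
and~\cite{urs}, we first control all but a few singular values and then remove
the exceptions. Those papers pass through a sequence of scales, and
in~\cite{urs} a power of $\delta$ is lost at each one. The new idea here is to
run the elimination many times on the same matrix, along a binary tree of
column orders. The runs share most of their pivots, so the union bound stays
cheap, but their near-null spaces are far from each other, so their
coincidences add up. All scales are then handled at once.\footnote{Trees of
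correlated runs have been used to limit the power of algorithms in other
settings, for example by Huang and Sellke~\cite{hs}.}

\section{Problem setting and the definition of ``smoothed''}

Matrices are real, $n\ge2$, and $0<\delta\le1$. We write $\|\cdot\|$ for the
2-norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Singular
values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ when
$j$ exceeds a dimension. The submatrix with rows $I$ and columns $J$ is
$A(I,J)$, and $f_J$ is the restriction of a vector $f$ to $J$.

\medskip

{\em Definition.} An $n\times n$ matrix $A=A_0+E$ is
{\em $\delta$-smoothed\/} if $A_0$ is fixed and the free entries of $E$ are
independent, each with a density bounded by $1/\delta$. Either all entries of
$E$ are free, or $E$ is symmetric and the entries on and above its diagonal
are free.

\medskip

Each minor of $A$ is a nonzero polynomial in the free entries, since $E(I,J)$
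can be made a permutation matrix even when $E$ is symmetric. Discarding an
event of probability zero, we assume that no minor of $A$ vanishes.

We say that the columns are {\em shuffled\/} if they are eliminated in an
order $c_1,\dots,c_n$ that is uniformly random and independent of $A$.

\medskip

{\em Definition.} A {\em pivoting rule with threshold\/} $\kappa\ge1$ chooses
the pivot row at step $t$ as a measurable function of $A$ and
$c_1,\dots,c_t$, in such a way that all multipliers have modulus at most
$\kappa$.

\medskip

Partial pivoting has $\kappa=1$. A rule may inspect the whole matrix and may
try to cause growth; it lacks only the order of the remaining columns. Rules
that toss independent coins are covered by conditioning on the coins.

Let $I_t$ and $J_t$ be the sets of the first $t$ pivot rows and columns, and
let $S_t$ be the Schur complement of $A(I_t,J_t)$ in $A$, with $S_0=A$. The
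growth factor is
\[
\rho=\max_{0\le t<n}\|S_t\|_{\max}\big/\|A\|_{\max}.
\]
Let $M_t$ be the $(n-t)\times n$ matrix that equals
$-A(I_t^c,J_t)A(I_t,J_t)^{-1}$ in columns $I_t$ and the identity in columns
$I_t^c$. Then $M_tA$ is zero in columns $J_t$ and equals $S_t$ in the others.
Let $\mu_t$ be the largest 1-norm of a row of $M_t$. An elimination step
subtracts multiples of one row of $M_{t-1}$ from the others, so
\begin{equation}
\mu_0=1,\qquad \mu_t\le(1+\kappa)\mu_{t-1},\qquad \rho\le\max_t\mu_t .
\label{double}
\end{equation}

The argument has three parameters, to be chosen in section~4: an integer
$Q\ge1$, a number $0<\beta\le1/4$, and an integer
$s\ge\max(\log_2n,1/\beta)$. From them we form the integers
\[
\lambda=\lceil\log_2n\rceil,\qquad q=Qs,\qquad r=320\lambda^2q,\qquad
h=64\lambda qr,
\]
which should be thought of as powers of $\log n$, and the tolerances
\[
\eta=\delta\, n^{-16-16(Q+7)/\beta},\qquad \gamma=\eta/n^5,\qquad
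\varepsilon=\delta\gamma^4/n^{48}.
\]
For fixed $Q$ and $\beta$, the tolerances are at least inverse polynomial in
$n/\delta$, and they do not depend on $s$.

\medskip

{\em Definition.} The matrix $A$ is {\em regular\/} if $\|A\|\le1$ and every
$k\times k'$ or $k'\times k$ submatrix with $1\le k\le n-s$ and
$k'\ge k+\beta(n-k)$ has $\sigma_k\ge\eta$.

\medskip

By Lemma~2 of the Appendix, the probability that $\|A\|\le1$ but $A$ is not
regular is at most $2n2^{-q}$. Regularity concerns rectangular submatrices
only. The difficulty lies with the square ones that pivoting selects.

\section{First theorem: a polynomial bound for most singular values}

We first show that any superpolynomial part of a Schur complement has low
rank. The size of the multipliers plays no role in this section.

\medskip

{\em {\bf Theorem 1.} Let $A$ be $\delta$-smoothed, let its columns be
shuffled, and let any pivoting rule be used. The probability that $A$ is
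regular and $\sigma_{h+1}(S_t)>2/\varepsilon$ for some $t$ is at most
$2n^32^{-q}$.}

\medskip

We need a way to record a near-singularity. A {\em block of shape\/}
$a\times b$ consists of disjoint row sets $I,I'$ and disjoint column sets
$J,J'$ with $|I|=|J|$, $|I'|=a$, and $|J'|=b$. Its Schur complement is
\[
\Theta=A(I',J')-A(I',J)A(I,J)^{-1}A(I,J').
\]
Let $X$ be the $a\times n$ matrix that equals $-A(I',J)A(I,J)^{-1}$ in columns
$I$, the identity in columns $I'$, and zero elsewhere. Then $XA$ is zero in
columns $J$ and equals $\Theta$ in columns $J'$, and $\sigma_a(X)\ge1$.

The block is {\em $\theta$-small\/} if $\|X\|_{\max}\le1$ and
$\|\Theta\|_{\max}\le\theta$. A sequence of $m$ blocks of shape $a\times b$ is
{\em $\gamma$-separated\/} if the $ma\times n$ matrix ${\bf X}$ obtained by
stacking their matrices $X$ satisfies
$\det({\bf X}{\bf X}^T)^{1/2}\ge\gamma^{ma}$. Lemma~1 of the Appendix says
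that it is very unlikely for separated blocks all to be small.

\medskip

{\em Proof of Theorem 1.} Fix $t$ and put $v=\min(t,n-t)$. If $v<h$, then
$S_t$ either has dimension less than $h$ or differs from a submatrix of $A$ by
a matrix of rank less than $h$. In both cases $\sigma_{h+1}(S_t)\le1$ for
regular $A$. So assume $v\ge h$.

Call a list $(c_1,\dots,c_t)$ {\em bad\/} if
$\sigma_{t-r+1}(A(I_t,J_t))\le\varepsilon$. If the list is not bad and
$\|A\|\le1$, then $S_t$ is a matrix of rank less than $r$ plus a matrix of
norm at most $1+1/\varepsilon$, and so $\sigma_{h+1}(S_t)\le2/\varepsilon$.
Call $A$ {\em exceptional\/} if it is regular and the fraction of bad lists
exceeds $n\lambda2^{-q}$. We shall prove that
\begin{equation}
\Prob(A\hbox{ is exceptional})\le2^{-q}.
\label{exc}
\end{equation}
Summing $(1+n\lambda)2^{-q}$ over $t$ then gives the theorem.

\smallskip

{\em The tree.} Let $m=2^L$ be the largest power of 2 for which
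$\ell=32\lambda qrm$ is at most $v$. Then $1\le L\le\lambda$, $m\le n$, and
$v<2\ell$. For $1\le i\le L$ put
\[
d_i=r2^{L-i},\qquad \ell_i=32\lambda qd_i=\ell\,2^{-i},
\]
and define $t_0<t_1<\dots<t_L=t$ by $t_i-t_{i-1}=\ell_i$. Since
$t-t_0<\ell\le v$, we have $t_0>0$ and $t-t_0\le(n-t_0)/2$.

Fix an exceptional $A$. We label a binary tree of depth $L$ at random, giving
each node at depth $i$ a list of $t_i$ columns. The root receives the first
$t_0$ entries of a uniformly random bad list. Each child of a node at depth
$i-1$ independently picks a uniformly random bad list that extends its
parent's list, and keeps the first $t_i$ entries. Each of the $m$ leaves thus
carries a uniformly distributed bad list.

By Fact~B of the Appendix, we may assign to every bad list an
$n\varepsilon$-small block of shape $r\times r$ with $I\cup I'=I_t$ and
$J\cup J'=J_t$. Let $X_1,\dots,X_m$ be the matrices $X$ of the blocks at the
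leaves, from left to right. Let $Z_l$ be the span of the rows of
$X_1,\dots,X_{l-1}$.

\smallskip

{\em The leaves can be separated.} Fix a leaf $l$. If its ancestor at depth
$i$ is a right child, let $F_i$ be the span of the rows of $X_{l'}A$ over all
leaves $l'$ in the subtree of the left sibling. Otherwise let $F_i=\{0\}$.
(The ancestor at depth $L$ is the leaf itself.) Then
\[
\dim F_i\le d_i,\qquad F_1+\dots+F_L=\{zA: z\in Z_l\}.
\]

The left sibling's subtree can be generated from the first $t_{i-1}$ columns
of leaf $l$ and from coins independent of that leaf's list. Fix these coins.
Then $F_i$ is a function of $c_1,\dots,c_{t_{i-1}}$, which we set to $\{0\}$
for prefixes with no bad extension. Apply Lemma~3 of the Appendix, conditionally
on $c_1,\dots,c_{t_0}$, and use $4^L\sqrt n\le n^3$. For all but a fraction
$\lambda2^{-q}$ of all lists, we obtain a set $\Gamma\subset J_t^c$ with
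\begin{equation}
|\Gamma|\ge\frac{n-t}2,\qquad
\|(zA)_\Gamma\|\le n^3\|(zA)_{J_t}\|\quad\hbox{for all }z\in Z_l .
\label{gen}
\end{equation}
As $A$ is exceptional, the failures make up less than a fraction $1/n$ of the
bad lists. There are at most $n$ leaves, so some labeling of the tree
satisfies (\ref{gen}) at every leaf. Fix such a labeling.

Let $y$ be a unit vector in the row space of $X_l$, let $z\in Z_l$, and put
$\Delta=\|y-z\|$. Smallness of the block gives
$\|(yA)_{J_t}\|\le n^2\varepsilon$. Hence
$\|(zA)_{J_t}\|\le n^2\varepsilon+\Delta$, and (\ref{gen}) gives
$\|(yA)_\Gamma\|\le\Delta+n^3(n^2\varepsilon+\Delta)$. On the other hand, $y$
is supported on $I_t$, and regularity applies to $A(I_t,J_t\cup\Gamma)$
because $n-t\ge h\ge s$. Therefore
\[
\eta\le\|(yA)_{J_t\cup\Gamma}\|\le n^4(n^2\varepsilon+\Delta).
\]
Since $n^6\varepsilon\le\eta/2$, it follows that
$\Delta\ge\eta/(2n^4)\ge\gamma$. So after the rows of $X_l$ are projected
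onto $Z_l^\perp$, all $r$ singular values are still at least $\gamma$. By
block Gram--Schmidt orthogonalization, the $m$ blocks are $\gamma$-separated.

\smallskip

{\em The union bound.} We count the sequences of blocks that could arise in
this way, for any matrix. The sets $I_{t_0},J_{t_0}$ can be chosen in at most
$n^{6\ell}$ ways, since $\min(t_0,n-t_0)\le v+\ell\le3\ell$. The rule does not
foresee the column order, so the pivots chosen along an edge of the tree are
common to all leaves below it. The edges contain $\sum_i2^i\ell_i=L\ell$ steps
altogether, with at most $n^2$ possible pivots each. Finally, the sets $I',J'$
at the leaves can be chosen in at most $n^{2rm}\le n^{2\ell}$ ways. The total
is at most
\[
n^{10\lambda\ell}=n^{mr^2}.
\]
By Lemma~1, a given sequence is $\gamma$-separated and $n\varepsilon$-small
with probability at most
$(n^{16}\varepsilon/(\delta\gamma^4))^{mr^2/16}=n^{-2mr^2}$. So $A$ is
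exceptional with probability at most $n^{-mr^2}\le2^{-q}$, which
is~(\ref{exc}).\qed

\section{Second theorem: a polynomial bound for the growth factor}

We now use the bound on the multipliers to remove the $h$ exceptions. This is
the main result.

\medskip

{\em {\bf Theorem 2.} For every $p\ge1$ and $\kappa\ge1$ there is a constant
$C=C(p,\kappa)$ with the following property. Let $A$ be $\delta$-smoothed, let
its columns be shuffled, and let any pivoting rule with threshold $\kappa$ be
used. Then for all $x\ge1$,}
\begin{equation}
\Prob\bigl(\,\|A\|\le1\ \hbox{ and }\ \rho>x\,(n/\delta)^C\,\bigr)\le x^{-p}.
\label{main}
\end{equation}

The condition $\|A\|\le1$ only fixes the scale. Indeed $\rho$ is scale
invariant, and $A/N$ is $(\delta/N)$-smoothed for $N\ge1$.

\medskip

{\em Proof.} We shall show that for each $Q$ one can choose $\beta=\beta(Q)$
and $C_0=C_0(Q,\kappa)$ so that the following holds for every admissible $s$.
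Put
\[
\Lambda=(n/\delta)^{C_0}(1+\kappa)^{3s}.
\]
Then, outside an event of probability $n^52^{-q}$, the inequality $\|A\|\le1$
implies that
\begin{equation}
A\hbox{ is regular and }\mu_t\le\Lambda\hbox{ for }0\le t\le n-s.
\label{claim}
\end{equation}
This suffices. By (\ref{double}), it gives $\rho\le\Lambda(1+\kappa)^s$. The
choices
\[
Q=5+\lceil4p\log_2(1+\kappa)\rceil,\qquad
s=\Bigl\lceil\log_2n+\frac1\beta+\frac{\log x}{4\log(1+\kappa)}\Bigr\rceil
\]
then make $n^52^{-q}\le x^{-p}$ and $\Lambda(1+\kappa)^s\le x(n/\delta)^C$.

The plan is to show that large growth forces $s$ large pivots in a row, on
average, whereas Theorem~1 limits the average of $4h$ pivots. We connect the
two averages by the determinant recurrence that Wilkinson devised for complete
pivoting~\cite{wil}, with a random column in place of the largest one.

\smallskip

{\em Most columns reveal the growth.} Fix a regular $A$ and let
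$1\le t\le n-s$. For $c\notin J_{t-1}$, let $g_t(c)$ be the largest modulus in
column $c$ of $S_{t-1}$. Padded with zeros, this column is a combination of
$t$ columns of $A$ in which one coefficient is 1. Regularity bounds its 2-norm
below by $\eta$, so
\begin{equation}
\eta/n\le g_t(c)\le\mu_{t-1}.
\label{floor}
\end{equation}

Let $D_t$ be the set of $c\notin J_{t-1}$ with $g_t(c)<\eta\mu_{t-1}/n$, and
let $z$ be a row of $M_{t-1}$ of 1-norm $\mu_{t-1}$. Then $z$ is supported on
$t$ indices, and
\[
\|(zA)_{J_{t-1}\cup D_t}\|<\eta\mu_{t-1}/\sqrt n\le\eta\|z\| .
\]
Regularity forces $t-1+|D_t|<t+\beta(n-t)$. Hence $D_t$ contains at most a
fraction $\beta+1/s\le2\beta$ of the $n-t+1$ remaining columns.

Measure the shortfall of column $c$ by
\[
\psi_t(c)=\min\bigl\{\log(\mu_{t-1}/g_t(c)),\ \log(n\Lambda/\eta)\bigr\}.
\]
The function $\psi_t$ is determined by $c_1,\dots,c_{t-1}$, and
$0\le\psi_t\le\log(n/\eta)+{\bf 1}_{D_t}\log\Lambda$. Let $c$ be a uniformly
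random remaining column. The triangle inequality for the subgaussian norm
gives $\Ex\exp(\psi_t(c)^2/\nu^2)\le2$, where
\[
\nu=2\log(n/\eta)+\frac{\log\Lambda}{\sqrt{\log(1/(2\beta))}} .
\]
Consequently the mean $\bar\psi_t$ of $\psi_t(c)$ is at most $\nu$, and
\begin{equation}
\Ex\exp\bigl(\theta(\psi_t(c)-\bar\psi_t)\bigr)\le\exp(C_1\nu^2\theta^2)
\qquad(\theta\in{\mathbb R});
\label{mgf}
\end{equation}
see \cite[sections 2.5--2.6]{ver}. Here and below, $C_1,C_2,C_3$ are absolute
constants.

\smallskip

{\em The shortfalls average out.} Fix $k$ with $s<k\le n-s$, and put
$R=\min(k,4h)>s$. We number the steps backward from $k$. For $1\le j\le R$ and
$t=k-j+1$, define
\[
\xi_j=\psi_t(c_t),\qquad \bar\xi_j=\bar\psi_t,\qquad
\hat\xi_j=\frac1j\sum_{i=t}^k\psi_t(c_i).
\]
In forward time, the variables $\xi_j-\bar\xi_j$ are martingale differences
satisfying (\ref{mgf}). Chernoff's bound and $\sum_{j>s}(j-1)^{-2}\le2/s$ show
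that each of the sums
\[
\frac1s\sum_{j=1}^s(\xi_j-\bar\xi_j),\qquad
\sum_{j=s+1}^R\frac{\xi_j-\bar\xi_j}{j-1}
\]
exceeds $C_2\nu\sqrt{q/s}$ with probability at most $e^{-q}$.

Given $c_1,\dots,c_{t-1}$, the variable $\hat\xi_j$ is the mean of a sample
drawn without replacement. Its moment generating function is at most that of a
sample drawn with replacement \cite[Theorem~4]{hoe}. So by (\ref{mgf}),
$\bar\xi_j-\hat\xi_j$ exceeds $C_2\nu\sqrt{q/j}$ with probability at most
$e^{-q}$.

Add these estimates, using $\bar\xi_j\le\nu$ and
$\sum_{j>s}j^{-1/2}/(j-1)\le4/\sqrt s$. Except with probability
$(n+2)e^{-q}$, we get
\[
\Xi:=\frac1s\sum_{j=1}^s\xi_j+\sum_{j=s+1}^R\frac{\xi_j-\hat\xi_j}{j-1}
\le C_3\sqrt Q\,\nu .
\]
We now fix $\beta\le1/4$ so small that $\log(1/(2\beta))\ge16C_3^2Q$. The
estimate then implies
\begin{equation}
\Xi\le2C_3\sqrt Q\log(n/\eta)+{\textstyle\frac14}\log\Lambda .
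\label{Xi}
\end{equation}

Exclude the failure events of Lemma~2, of Theorem~1, and of (\ref{Xi}) for
every $k$. Their total probability is at most
$(2n+2n^3+n(n+2))2^{-q}\le n^52^{-q}$. The rest of the proof is deterministic.

\smallskip

{\em The recurrence.} Suppose that $\|A\|\le1$ and (\ref{claim}) fails, and
let $k\le n-s$ be the first index with $\mu_k>\Lambda$. By (\ref{double}),
$k>s$. For $t\le k$ we have $\mu_{t-1}\le\Lambda$, so (\ref{floor}) shows that
$\psi_t(c)=\log(\mu_{t-1}/g_t(c))$.

Let $P_j$ be the mean logarithm of the moduli of the pivots at steps
$t=k-j+1,\dots,k$. Up to sign, the product of these pivots is a $j\times j$
minor of $S_{t-1}$ with columns $c_t,\dots,c_k$. Hadamard's inequality gives
\[
P_j\le\log\mu_{t-1}-\hat\xi_j+{\textstyle\frac12}\log j .
\]
The pivot at step $t$ has modulus at least $g_t(c_t)/\kappa$, so for $j\ge2$,
\[
jP_j-(j-1)P_{j-1}\ge\log\mu_{t-1}-\xi_j-\log\kappa .
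\]
Subtraction yields $(j-1)(P_{j-1}-P_j)\le\log(\kappa j)+\xi_j-\hat\xi_j$, and
hence
\begin{equation}
P_s\le P_R+(1+\log R)\log(\kappa R)
+\sum_{j=s+1}^R\frac{\xi_j-\hat\xi_j}{j-1}.
\label{rec}
\end{equation}

If $R=k$, then $P_R\le0$ because $\|A\|\le1$. Otherwise $R=4h$, and we use
$\|S_{k-R}\|\le n\Lambda$ and $\sigma_{h+1}(S_{k-R})\le2/\varepsilon$. In
either case
\begin{equation}
P_R\le\log(2n/\varepsilon)+{\textstyle\frac14}\log\Lambda .
\label{upper}
\end{equation}
For $k-s<t\le k$, (\ref{double}) gives $\mu_{t-1}\ge\Lambda(1+\kappa)^{-s}$.
Therefore
\begin{equation}
P_s\ge\log\Lambda-s\log(1+\kappa)-\log\kappa-\frac1s\sum_{j=1}^s\xi_j .
\label{lower}
\end{equation}
Combining (\ref{Xi})--(\ref{lower}), we find
\begin{align*}
{\textstyle\frac12}\log\Lambda\le{}& s\log(1+\kappa)
+\log(2\kappa n/\varepsilon)+2C_3\sqrt Q\log(n/\eta)\\
&+(1+\log R)\log(\kappa R).
\end{align*}
Since $\lambda\le s$, we have $R\le4h\le81920\,Q^2s^5$. The last term is thus
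at most $\frac12s\log(1+\kappa)$ plus a constant depending on $Q$ and
$\kappa$. We conclude that
\[
\log\Lambda\le3s\log(1+\kappa)+C'\log(n/\delta),
\]
where $C'$ depends only on $Q$ and $\kappa$. Taking $C_0=C'+1$ gives a
contradiction.\qed

\section{Corollaries: moments, unshuffled elimination, and rounding errors}

First we deduce the bound announced in the introduction.

\medskip

{\em {\bf Corollary 1.} Let $A=A_0+\delta G$, where $\|A_0\|\le1$,
$0<\delta\le1$, and $G$ has independent $N(0,1)$ entries. For GE with shuffled
columns and every $p\ge1$, we have $\Ex\,\rho^p\le(n/\delta)^{C}$, where $C$
depends only on $p$.}

\medskip

{\em Proof.} For $x\ge1$ let $N=1+2\sqrt n+\sqrt{8p\log x}$. The standard
bound $\Prob(\|G\|>2\sqrt n+a)\le e^{-a^2/2}$ gives
$\Prob(\|A\|>N)\le x^{-4p}$. Apply Theorem~2 to $A/N$ with exponent $4p$. Any
fixed power of $N$ is at most $xn^{O(1)}$, so
$\Prob(\rho>x^2(n/\delta)^{C'})\le2x^{-4p}$ for some $C'=C'(p)$. Integrating
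this tail gives the result.\qed

\medskip

Many random matrices arrive already shuffled.

\medskip

{\em {\bf Corollary 2.} Let $A$ be $\delta$-smoothed. Suppose that for every
permutation matrix $\Pi$ there is a permutation matrix $\Pi'$ such that
$\Pi'A\Pi$ has the same distribution as $A$. Then $(\ref{main})$ holds for
ordinary GE, with the columns in their natural order and any ties broken
uniformly at random.}

\medskip

{\em Proof.} Permuting the rows affects neither the norm nor the distribution
of the growth factor of GE. So for every $\Pi$, the norm and growth factor of
$A\Pi$ have the same joint distribution as those of $A$. Average over $\Pi$
and apply Theorem~2.\qed

\medskip

For example, take a symmetric matrix whose entries on and above the diagonal
are independent, with one fixed distribution on the diagonal and one off it,
both of bounded density and finite variance. For each $M$, Markov's inequality
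bounds its norm by a power of $n$ except with probability $n^{-M}/2$. After
rescaling, Corollary~2 gives $\Prob(\rho>n^C)\le n^{-M}$, with $C$ depending
on $M$ and the two distributions. The corollary also applies to
$a_{ij}=K(z_i,z_j)+e_{ij}$, where $K$ is any bounded measurable kernel, the
points $z_i$ are i.i.d., and the $e_{ij}$ are i.i.d.\ with density at most
$1/\delta$ and independent of the points. Here one applies Theorem~2
conditionally on the points before averaging over $\Pi$.

Rounding errors may change the pivots. Since Theorem~2 allows the pivots to be
chosen adversarially, this causes little trouble. We assume the standard model
of floating point arithmetic, without overflow or underflow.

\medskip

{\em {\bf Corollary 3.} There is an absolute constant $C$ with the following
property. Let $A$ be $\delta$-smoothed and let $0<\zeta\le1/2$. Run GE with
shuffled columns and unit roundoff $u\le(\zeta\delta/n)^C$. Then the
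probability that $\|A\|\le1$ and the computed growth factor exceeds
$(n/(\zeta\delta))^C$ is at most $\zeta$.}

\medskip

{\em Proof.} Define a rule for exact elimination as follows. Copy the
machine's pivot rows for as long as they give exact multipliers of modulus at
most 2, and use partial pivoting thereafter. This is a rule with $\kappa=2$.
Take $Q=6$ and $s=\lceil\log_2(n/\zeta)+1/\beta\rceil$. Then
$n^52^{-q}\le\zeta$, so we may assume (\ref{claim}). The numbers $\Lambda$,
$1/\eta$, and $3^s$ are polynomially bounded in $n/(\zeta\delta)$. A computed
step at most triples the largest entry, so we may also assume $s<n$.

For $1\le t\le n-s$, the first $t$ pivot columns of $A$, multiplied by
$A(I_t,J_t)^{-1}$, form a matrix with entries of modulus at most $\Lambda$. By
regularity, $\|A(I_t,J_t)^{-1}\|\le n\Lambda/\eta$.

We show by induction on $t\le n-s$ that the first $t$ pivot rows of the two
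eliminations agree, and that the computed Schur complement satisfies
$\|\tilde S_t-S_t\|\le\eta/(4n)$. This is clear for $t=0$. If it holds up to
$t-1$, then by (\ref{floor}) the machine's next pivot has exact modulus at
least $g_t(c_t)/2$, so the rule copies it. All entries computed up to step $t$
are $O(\Lambda)$. By the usual backward error analysis
\cite[section~9.3]{hig}, $\tilde S_t$ is the exact Schur complement for a
matrix $A+H$ with $\|H\|=O(n^2\Lambda u)$. For large $C$ it follows that
\[
\|\tilde S_t-S_t\|=O\bigl((n\Lambda/\eta)^2n^2\Lambda u\bigr)\le\eta/(4n).
\]
The last $s$ steps contribute a factor of at most $3^s$, and
$\|A\|_{\max}\ge\eta/n$ by (\ref{floor}).\qed

\section{Discussion}

Theorem~2 separates a linear system from the order in which its unknowns are
listed. Some systems are unstable in some orders. But in a box of inverse
polynomial relative width around any matrix, very few systems have
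superpolynomial growth for an appreciable fraction of the orders. This
conclusion requires no resemblance between the matrices of applications and
Gaussian ones.

The proof also suggests a mechanism. In the classical example with
$\rho=2^{n-1}$, growth accumulates in the last column while the pivot columns
show no sign of it. Noise makes large growth visible in most of the remaining
columns. Shuffling makes the pivot columns a fair sample of those. Large
growth must then show up in the pivots, whose product is a determinant and is
limited by Theorem~1.

Several things are not proved here. Our exponent $C$ is very large, and for
Gaussian matrices the bound is far weaker than Urschel's $n^{1/2+o(1)}$. We do
not improve his smoothed bound for a prescribed column order. We also do not
treat discrete noise, or strategies such as Bunch--Kaufman pivoting that can
decline to eliminate the column offered to them. It would be interesting to
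know the true exponents of $n$ and $\delta$, and how little shuffling is
enough.

\section*{Appendix}

We use two standard facts about submatrices of maximal volume; see~\cite{gt}.

\medskip

{\em {\bf Fact A.} If $B$ has at most $n$ rows and $\sigma_j(B)>0$, then some
$j$ rows of $B$ form a matrix $B_0$ with $\sigma_j(B_0)\ge\sigma_j(B)/n$.}

\smallskip

To see this, write $BV=U\Sigma$ for the $j$ leading singular triples. Choose
the $j$ rows $U_0$ of $U$ that maximize $|\det U_0|$. By Cramer's rule,
$\|UU_0^{-1}\|_{\max}\le1$, so $\|U_0^{-1}\|\le n$. Now use $B_0V=U_0\Sigma$.

\medskip

{\em {\bf Fact B.} Suppose a $k\times k'$ submatrix $B$ of $A$ has
$\sigma_{j+1}(B)\le\theta$, where $0\le j<\min(k,k')$. Then its rows and
columns can be split to form an $n\theta$-small block of shape
$(k-j)\times(k'-j)$.}

\smallskip

Choose the $j\times j$ submatrix $A(I,J)$ of $B$ with determinant of largest
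modulus. Cramer's rule gives $\|X\|_{\max}\le1$. For an entry $\omega$ of
$\Theta$, border $A(I,J)$ with the corresponding row and column to get $B'$.
Maximality gives $\|B'^{-1}\|_{\max}\le1/|\omega|$, and therefore
$|\omega|\le n\sigma_{j+1}(B')\le n\theta$.

\medskip

{\em {\bf Lemma 1.} Let $A$ be $\delta$-smoothed, let $\theta>0$, and let
$\gamma$ be any number in $(0,1]$. Fix $m$ blocks of shape $a\times b$ with
$a\ge 1$ and $b\ge2$. The probability that they are $\gamma$-separated and all
$\theta$-small is at most}
\[
\Bigl(\frac{n^{15}\theta}{\delta\gamma^4}\Bigr)^{mab/16}.
\]

{\em Proof.} We may assume that the quantity in parentheses is at most 1. We
may also assume $ma\le n$, since otherwise separation is impossible. Let
$\Phi$ be the rational map from the free entries of $E$ to the $mab$ entries
of the Schur complements of the blocks. Put $N=\lceil mab/16\rceil$. We first
show that on the event in question,
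\begin{equation}
\sigma_N(d\Phi)\ge\tau:=\gamma^4/(2n^6).
\label{jac}
\end{equation}

The derivative of a block's Schur complement in the direction $H$ is $XHY$.
Here $Y$ is the $n\times b$ matrix that equals $-A(I,J)^{-1}A(I,J')$ in rows
$J$, the identity in rows $J'$, and zero elsewhere, so $\sigma_b(Y)\ge1$. We
use only symmetric directions $H$, which are available in both noise models.

The stacked matrix ${\bf X}$ has norm at most $n$, and its singular values
have product at least $\gamma^{ma}$. With $k=\lceil ma/2\rceil$, this forces
$\sigma_k({\bf X})\ge\gamma^2/n$. By Fact~A, some rows $z_1,\dots,z_k$ of
${\bf X}$ form a matrix with $\sigma_k\ge\gamma^2/n^2$. Append orthonormal
rows orthogonal to them to make a square matrix $T$. Then $\|T\|\le n$ and
$\|T^{-1}\|\le n^2/\gamma^2$.

Let $Y_i$ be the matrix $Y$ of the block to which $z_i$ belongs. Since
$\sigma_b(T^{-T}Y_i)\ge1/n$, Fact~A gives a set $K_i$ of $b$ row indices on
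which $T^{-T}Y_i$ has $\sigma_b\ge n^{-2}$. For $P\subset\{1,\dots,n\}$,
consider the pairs $(i,j)$ with
\[
i\le k,\qquad i\in P,\qquad j\in K_i\setminus P .
\]
For a uniformly random $P$, their expected number is at least
$k(b-1)/4\ge mab/16$. Fix a $P$ with at least $N$ pairs.

Let $W$ be any symmetric matrix supported on these pairs and their transposes,
and put $H=T^{-1}WT^{-T}$. Then $z_iHY_i=e_i^TW\,T^{-T}Y_i$. For $i\in P$ with
$i\le k$, row $i$ of $W$ is supported in $K_i$, and these rows together carry
half of $\|W\|_F^2$. Hence
\[
\|d\Phi(H)\|\ge\frac{\|W\|_F}{\sqrt2\,n^2}\ge\tau\|H\|_F .
\]
Such $H$ form a space of dimension at least $N$, and $\|H\|_F$ is at least the
norm of the vector of free entries of $H$. This proves (\ref{jac}).

The Jacobian matrix has at most $n^{4N}$ minors of order $N$, and by
(\ref{jac}) their squares sum to at least $\tau^{2N}$. So one of them has
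modulus at least $(\tau/n^2)^N$. Fix a choice of minor and condition on the
free entries that do not index its columns. What remains is a rational map
$\phi$ from ${\mathbb R}^N$ to ${\mathbb R}^N$, each component of which is a
ratio of polynomials of degree at most $n$. By B\'ezout's theorem, each point
has at most $n^N$ preimages at which the denominators and $\det d\phi$ are
nonzero. The change of variables formula with multiplicities then shows that
the set where $\|\phi\|_{\max}\le\theta$ and $|\det d\phi|\ge(\tau/n^2)^N$ has
volume at most $n^N(2\theta)^N(n^2/\tau)^N$.

The joint density of the $N$ variables is at most $\delta^{-N}$. Summing over
the minors bounds the probability by $(4n^{13}\theta/(\delta\gamma^4))^N$,
which implies the lemma.\qed

\medskip

{\em {\bf Lemma 2.} If $A$ is $\delta$-smoothed, the probability that
$\|A\|\le1$ and $A$ is not regular is at most $2n2^{-q}$.}

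\medskip

{\em Proof.} Fix $k\le n-s$ and put $w=n-k$. It is enough to consider
$k'=k+\lceil\beta w\rceil$. By Fact~B, a $k\times k'$ submatrix with
$\sigma_k<\eta$ yields an $n\eta$-small block with $|I|=k-1$ and shape
$1\times b$, where $b=\lceil\beta w\rceil+1$. There are at most
$n^{2(w+1)+1+b}\le n^{7w}$ blocks of this kind. A single block is always
1-separated, so by Lemma~1 each is $n\eta$-small with probability at most
\[
(n^{16}\eta/\delta)^{b/16}\le n^{-(Q+7)w}.
\]
The total is at most $n^{-Qw}\le2^{-q}$. Sum over $k$, and apply the same
argument to $A^T$.\qed

\medskip

The last lemma says that a vector which is small on a random sample of
coordinates is small on many other coordinates too, provided that it comes
from a space that grows much more slowly than the sample. The exchange of one
new index with a sample, used in the proof, is borrowed from the analysis of
uniform row sampling in~\cite{cohen}.

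\medskip

{\em {\bf Lemma 3.} Let indices be drawn uniformly without replacement from a
subset of $\{1,\dots,n\}$ of size $w$, in $L\le\lambda$ stages. Stage $i$
consists of $32\lambda qd_i$ draws, where $d_i$ is a positive integer, and
there are at most $w/2$ draws in all. Before stage $i$, a subspace
$F_i\subset{\mathbb R}^n$ of dimension at most $d_i$ is chosen as a function
of the earlier draws. Let $D$ be the final set of drawn indices. With
probability at least $1-L2^{-q}$, some set $\Gamma$ consisting of at least
half of the undrawn indices satisfies}
\[
\|f_\Gamma\|\le4^L\sqrt n\,\|f_D\|\qquad\hbox{\em for all }f\in F_1+\dots+F_L .
\]

{\em Proof.} After stage $i$ we shall have a set $\Gamma_i$ of undrawn indices
and vectors $y_j\in{\mathbb R}^n$, $j\in\Gamma_i$, with these properties:

\smallskip

\begin{enumerate}
\item $y_j$ is orthogonal to $F_1,\dots,F_i$, its $j$th entry is 1, and its
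other nonzero entries lie at drawn indices;
\item $\sum_{j\in\Gamma_i}\|y_j\|^2\le16^iw$;
\item at most $iw/(4\lambda)$ undrawn indices lie outside $\Gamma_i$.
\end{enumerate}

\smallskip

\noindent
Initially we take all $w$ indices and $y_j=e_j$. At the end, at least $w/2$
indices are undrawn, and at most $w/4$ of them lie outside $\Gamma_L$. The
first property gives $|f_j|\le\|y_j\|\,\|f_D\|$, so $\Gamma=\Gamma_L$ will do.
It remains to show that each stage can be carried out except with conditional
probability $2^{-q}$.

Split stage $i$ into $q$ batches of $b=32\lambda d_i$ draws. Consider one
batch. Let $U$ be the set of indices undrawn at its start, and put
$\Gamma'=\Gamma_{i-1}\cap U$. For $V\subset U$ with $|V|=b+1$, let $\Pi$ be
the orthogonal projector in ${\mathbb R}^{V\cap\Gamma'}$ onto the subspace
\[
\bigl\{(\langle y_j,f\rangle)_{j\in V\cap\Gamma'}: f\in F_i\bigr\}.
\]
Call $j\in V\cap\Gamma'$ {\em lost in\/} $V$ if $\Pi_{jj}>1/2$. The trace of
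$\Pi$ is at most $d_i$, so at most $2d_i$ indices are lost. For the other
$j\in V\cap\Gamma'$, define
\[
y_j^V=\frac1{1-\Pi_{jj}}\Bigl(y_j-\sum_{j'\in V\cap\Gamma'}\Pi_{jj'}y_{j'}\Bigr).
\]
This vector is orthogonal to $F_1,\dots,F_i$ and has $j$th entry 1. It is
supported on $V$ and the indices drawn in earlier stages. An orthogonal
projection does not increase the Frobenius norm, so
\[
\sum_{j\ {\rm not\ lost}}\|y_j^V\|^2\le4\sum_{j\in V\cap\Gamma'}\|y_j\|^2 .
\]

Now let $W$ be the batch actually drawn. For each $j\in\Gamma'\setminus W$,
take $V=W\cup\{j\}$. We propose to discard $j$ if it is lost in $V$, and
otherwise to replace $y_j$ by $y_j^V$. If $j$ is uniform in $U\setminus W$,
then $V$ is a uniform $(b+1)$-subset of $U$, and $j$ is uniform in $V$. Hence
the expected number of discarded indices is at most
\[
(|U|-b)\,\frac{2d_i}{b+1}\le\frac w{16\lambda},
\]
and the expected sum of the squared norms of the new vectors is at most
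\[
(|U|-b)\,\frac4{|U|}\sum_{j\in\Gamma'}\|y_j\|^2\le4\cdot16^{i-1}w .
\]
By Markov's inequality, with probability at least $1/2$ these two quantities
are at most $w/(4\lambda)$ and $16^iw$, respectively, whatever happened in the
earlier batches. Except with probability $2^{-q}$, one of the $q$ batches
succeeds in this sense. We adopt the proposal of the first successful batch
and remove any indices drawn later in the stage. All three properties then
hold.\qed

\end{document}
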